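\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Universal Error Bounds for the Series Approximation of Average Run Length of Moving Sum Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average run length $L$ of a moving sum algorithm of span $k$ can be approximated by a quantity $L_n$ built from the first $n$ survival probabilities. Kar, Mehrotra and Varshney bounded the error under the hypothesis that the conditional survival probabilities converge, in terms of the unknown speed of that convergence. We remove the hypothesis and prove that $|L_n-L|\le 40(k-1)2^{-n/(k-1)}$ for $n\ge 2(k-1)$, for all real weights, all distributions of the i.i.d.\ observations and all thresholds with $L<\infty$. The base $2$ cannot be replaced by a larger absolute constant. For high thresholds we obtain a faster explicit rate, which is asymptotically attained. We also prove the conjecture that the conditional survival probabilities converge for normal observations, with arbitrary weights and threshold. For general distributions they converge whenever $L>4(k-1)$, and an example shows that they need not converge otherwise.
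\end{abstract}

\maketitle

\section{Introduction}
A moving sum (MOSUM) algorithm raises an alarm when a weighted sum of the last $k$ observations reaches a threshold. Equal weights give the moving average (MA), and the difference of two adjacent averages gives the filtered derivative (FD). The threshold is usually chosen to achieve a prescribed average run length (ARL). The ARL is an infinite sum of multivariate probability distribution functions (MPDFs) of increasing dimension, only a few of which can be computed in practice.

The series approach of \citet{Rob78} computes $n$ of these terms and continues them geometrically. \citet{KMV09} applied it to moving sums and gave an error bound. Their theorem assumes that the ratios $r_n$ of successive terms converge, and the bound involves both the limit and the distance of all later ratios from it. They supported the assumption by computations with normal observations and left it as a conjecture. Their theorem therefore does not say how many terms a given accuracy requires.

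In this paper, we show that every $k-1$ additional terms halve an explicit bound on the error, whatever the weights, the distribution and the threshold. The bound is on the absolute error and does not grow with the ARL. Two exactly solvable cases show in what sense it is optimal. We then return to the ratios $r_n$, prove the conjecture for normal observations, and determine general conditions under which it holds for other distributions.

Section \ref{sec:not} fixes the notation. Section \ref{sec:main} contains the two special cases, a review of earlier work and the error bounds. The convergence of $\{r_n\}$ is treated in Section \ref{sec:rn}. In Section \ref{sec:comp} we compare our bounds with those of Lai, B\"ohm and Hackl, and Section \ref{sec:conc} concludes.

\section{Notations}\label{sec:not}
Let $X_1,X_2,\ldots$ be i.i.d.\ real random variables with an arbitrary distribution $F$. Fix a span $k\ge2$, real weights $c_0,\ldots,c_{k-1}$, not all zero, and a threshold $h$. Throughout, $m=k-1$. We number the test statistics by their first observation,
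\begin{align*}
Y_i=\sum_{l=0}^{m}c_{m-l}X_{i+l},\qquad I_i=\mathbf 1\{Y_i<h\},
\end{align*}
and say that test $i$ passes if $I_i=1$ and raises an alarm otherwise. We use the following probabilities.
\begin{itemize}
\item The survival probability is $q_n=\E(I_1\cdots I_n)$, with $q_n=1$ for $n\le0$. We always assume $q_1<1$, since otherwise there are no alarms.
\item The first alarm occurs at test $n\ge1$ with probability $p_n=q_{n-1}-q_n$.
\item The conditional survival probability is $r_n=q_n/q_{n-1}$, with $r_n=0$ if $q_{n-1}=0$.
\item The probability of an alarm among $m$ consecutive tests is $\alpha=1-q_m$. When $\alpha\le1/4$ we put
\begin{align*}
\beta=\tfrac12\bigl(1-\sqrt{1-4\alpha}\bigr),\qquad\text{so that}\quad\beta(1-\beta)=\alpha,\quad \alpha\le\beta\le2\alpha .
\end{align*}
\end{itemize}
The ARL is the expected number of observations taken up to the first alarm. It and its $n$th order approximation are
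\begin{align}
L=k+\sum_{i=1}^\infty q_i,\qquad L_n=k+\sum_{i=1}^{n-1}q_i+\frac{q_n}{1-r_n}.\label{eq:L}
\end{align}
Both are finite by Lemma \ref{lem:elem} below. The approximation replaces $q_{n+i}$ by $q_nr_n^i$, so that
\begin{align*}
|L_n-L|\le\Delta_n:=\sum_{i=1}^\infty\bigl|q_{n+i}-q_nr_n^i\bigr| .
\end{align*}
We shall bound $\Delta_n$, which measures the error in the whole run length distribution.

\section{Main results}\label{sec:main}
We begin with two cases that limit what any distribution-free bound can achieve.

\begin{theorem}[Two special cases]\label{thm:cases}
Let $P(X_i=1)=\theta=1-P(X_i=0)$, where $0<\theta<1$.
\begin{enumerate}
\item For the weights $[1,-1]$, $h=1/2$ and $\theta=1/2$, we have $L_n-L=2^{1-n}/n$.
\item Take the weights $[1,\ldots,1]$ and $h=3/2$. If $k=2$, then $\alpha=\theta^2$ and
\begin{align}
|L_n-L|\ge(1-\theta)^n\theta^{\,n-2}.\label{eq:low}
\end{align}
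Moreover, there is an absolute constant $\kappa>0$ such that for every $k\ge2$ some $\theta$ gives $\limsup_n|L_n-L|^{m/n}\ge\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:L},
\begin{align}
p_n(L-L_n)=p_n\sum_{i\ge n}q_i-q_nq_{n-1}.\label{eq:id}
\end{align}
\begin{enumerate}
\item Survival means $X_1\ge\cdots\ge X_{n+1}$. Hence $q_n=(n+2)2^{-n-1}$, $p_n=n2^{-n-1}$ and $\sum_{i\ge n}q_i=(n+3)2^{-n}$. Substitution in \eqref{eq:id} gives the result.

\item Survival means that any two ones are at distance at least $k$. Put $w=\theta/(1-\theta)$. Then $q_n=(1-\theta)^{n+m}Z_{n+m}$ for $n\ge1$, where $Z_N=1$ for $-m\le N\le0$ and $Z_N=Z_{N-1}+wZ_{N-k}$ for $N\ge1$. Thus
\begin{align*}
\sum_{N\ge-m}Z_Nz^{N+m}=\frac1{1-z-wz^k}.
\end{align*}
The roots $x_1,\ldots,x_k$ of $x^m(x-1)=w$ are nonzero and simple, since neither critical point, $0$ or $m/k$, is a root. By the triangle inequality the positive root $x_1$ is strictly the largest in modulus. Partial fractions give $q_n=\sum_i\gamma_i\lambda_i^n$, with $\lambda_i=(1-\theta)x_i$ and all $\gamma_i\ne0$. For $n\ge2$, \eqref{eq:id} becomes
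\begin{align}
p_n(L-L_n)=\sum_{i<j}\frac{\gamma_i\gamma_j(\lambda_i-\lambda_j)^2}{(1-\lambda_i)(1-\lambda_j)}(\lambda_i\lambda_j)^{n-1}.\label{eq:exp}
\end{align}
If $k=2$, the formula for $q_n$ also holds at $n=0$, so \eqref{eq:exp} holds for $n\ge1$. In this case $\lambda_1\lambda_2=-\theta(1-\theta)$, $(1-\lambda_1)(1-\lambda_2)=\theta^2$ and $\gamma_1\gamma_2(\lambda_1-\lambda_2)^2=q_2-q_1^2=\theta^3(1-\theta)$. So $p_n|L-L_n|=\theta^n(1-\theta)^n$, and $p_n\le\theta^2$ gives \eqref{eq:low}.

For general $k$, divide \eqref{eq:exp} by $p_n\sim\gamma_1(1-\lambda_1)\lambda_1^{n-1}$. The terms with $i=1$ have distinct bases and nonzero coefficients, so
\begin{align*}
\limsup_n|L_n-L|^{1/n}=\max_{j\ge2}|\lambda_j|>0 .
\end{align*}
For $m\ge4$ put $\phi=3\pi/(2m)$ and choose $w=\tan\phi/\cos^m\phi$. Then $e^{\mathrm i\phi}/\cos\phi$ is a nonreal root of modulus greater than one. Hence $\max_{j\ge2}|\lambda_j|^m\ge(1+w)^{-m}$, which tends to $e^{-3\pi/2}$ as $m\to\infty$. This proves the existence of $\kappa$.\qedhere
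\end{enumerate}
\end{proof}

\subsection{Previous work on the ARL and on survival probabilities}
\citet[Theorem 2]{KMV09} assume that $r_n\to r<1$. They prove that $L_n\to L$ and that, if $|r_i-r|<\epsilon<1-r$ for all $i\ge n$, then
\begin{align*}
\frac{|L_n-L|}{L}<\frac{2\epsilon}{(1-r-\epsilon)^2}.
\end{align*}
If the convergence is monotone, they obtain $|L_n-L|<\epsilon/(1-r-\epsilon)^2$. For positive weights, the results of \citet{Lai74} and \citet{Bohm90} give the LBH bounds
\begin{align}
1+q_k/p_k\le L\le k+q_k/p_k.\label{eq:lbh}
\end{align}
Further approximations for normal moving sums were developed by \citet{GJ88} and \citet{NZ21}.

The closest quantitative results that we know are due to \citet{Hai99} and \citet{Ama12}. They concern general stationary $1$-dependent sequences and apply here to blocks of $m$ tests. They approximate $q_{sm}$ by a function of $q_m,q_{2m},q_{3m},q_{4m}$ with an explicit error of order $s\alpha^3$, provided that $\alpha\le0.025$ and $\alpha\le0.1$, respectively. The proof in \citet{Ama12} also contains a geometric remainder estimate in that range, whose ratio per two blocks is about $4\alpha$ for small $\alpha$.

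For arbitrary weights and continuous $F$, \citet{AMZ21} showed that survival probabilities of moving sums have the form $r^{n+o(n)}$, and identified $r$ through the operator $K$ used below. Such an estimate does not imply that $r_n$ converges. Precise results for $k=2$ with uniform or Laplace observations are given by \citet{AR25} and \citet{AW26a,AW26b}.

\subsection{Convergence analysis of $\{L_n\}$}
Our main result needs no assumption on $\{r_n\}$.

\begin{theorem}[Convergence and universal error bounds]\label{thm:main}
For all weights, all $F$ and all thresholds with $q_1<1$, we have $L_n\to L$, and the following bounds hold.
\begin{enumerate}
\item For $n\ge m/2$,
\begin{align}
\frac{|L_n-L|}{L}\le\frac{\Delta_n}{L}\le4\cdot2^{-n/m}.\label{eq:rel}
\end{align}
\item Let $n=(2t+1)m+j$ with integers $t\ge0$ and $j\ge1$. If $\alpha\le1/4$, then
\begin{align}
|L_n-L|\le\Delta_n\le m\Bigl(1+\frac mj\Bigr)\beta^{\,t}.\label{eq:high}
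\end{align}
For $t=0$ this holds for every $\alpha$, with the last factor omitted.
\item For $n\ge2m$,
\begin{align}
|L_n-L|\le\Delta_n\le40\,m\,2^{-n/m}.\label{eq:abs}
\end{align}
\end{enumerate}
\end{theorem}

By the first part of Theorem \ref{thm:cases}, the base $2$ in \eqref{eq:rel} and \eqref{eq:abs} cannot be increased. By the second part, the exponent must be of order $n/m$, even for the MA algorithm. For $k=2$ and $n=2t+2$, \eqref{eq:high} reads $|L_n-L|\le2\beta^t$, while \eqref{eq:low} gives $|L_n-L|\ge(1-\sqrt\alpha)^n\alpha^t$. So \eqref{eq:high} is attained within a factor $2+o(1)$ as $\alpha\to0$.

The proof uses two lemmas. The first collects elementary consequences of $m$-dependence, in the spirit of \citet{Lai74}.

\begin{lemma}\label{lem:elem}
For all $j,n\ge1$,
\begin{align*}
L\le\frac{m+j}{1-q_j},\qquad 1-r_n\ge\frac1L,\qquad p_j\le\Bigl(1+\frac mj\Bigr)(1-r_n).
\end{align*}
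\end{lemma}

\begin{proof}
Cut the observations into disjoint stretches of length $m+j$. Each contains $j$ complete tests, and independently contains an alarm with probability $1-q_j$. This gives the first inequality.

For $i\ge0$, tests $1,\ldots,i-m$ are independent of tests $i+1,i+2,\ldots$, so $p_{n+i}\le q_{i-m}p_n$. Summing over $i\ge0$ gives $q_{n-1}\le Lp_n$, and the second inequality follows.

By stationarity $p_j$ is nonincreasing. Hence $jp_j\le1-q_j\le(m+j)/L\le(m+j)(1-r_n)$.
\end{proof}

Let $U_i=(X_{i+1},\ldots,X_{i+m})$, let $\nu$ be its distribution, and write $\av f=\int f\,d\nu$. Define an operator $K$ on functions on $\mathbb R^m$ by
\begin{align*}
Kf(x)=\E\bigl(I_1f(U_1)\mid U_0=x\bigr).
\end{align*}
Then $K^if(x)=\E(I_1\cdots I_if(U_i)\mid U_0=x)$ and $q_i=\av{K^i1}$. Put $\psi_i(y)=\E(I_1\cdots I_i\mid U_i=y)$. The first $i-m$ tests are independent of $U_i$, so
\begin{align}
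\av{K^if}=\av{\psi_if},\qquad0\le\psi_i\le q_{i-m},\qquad\av{\psi_i}=q_i.\label{eq:psi}
\end{align}
The vectors $U_0$ and $U_m$ are independent and determine $I_1\cdots I_m$. Therefore $W=K^m$ is an integral operator whose kernel with respect to $\nu$ takes only the values $0$ and $1$. So is the operator $A$ defined by $Af=\av f-Wf$, and $\av{A1}=\alpha$.

The second lemma shows that a function must shrink under $W$ if its last iterate has mean zero. We write $g^\pm$ for the positive and negative parts of $g$, and $\|g\|_*=\max(\av{g^+},\av{g^-})$.

\begin{lemma}\label{lem:cancel}
Let $g$ be a bounded real function, let $s\ge0$, and suppose that $\av{W^sg}=0$.
\begin{enumerate}
\item We have $\|W^sg\|_*\le2^{-s}\sqrt{\av{g^+}\av{g^-}}$.
\item If $s=2t+1$, and if $\alpha\le1/4$ or $t=0$, then $\|W^sg\|_\infty\le\beta^t\|g\|_*$.
\end{enumerate}
\end{lemma}

The constant $1/2$ is familiar from bounds on the non-Perron eigenvalues of matrices with entries in $[0,1]$; see, e.g., \citet{LU25}. The induction leading to \eqref{eq:shearer} below is the standard one from the local lemma \citep{She85}.

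\begin{proof}
Put $g_i=W^ig$. Since the kernel of $W$ lies in $[0,1]$,
\begin{align}
-\av{g_i^-}\le g_{i+1}\le\av{g_i^+}.\label{eq:point}
\end{align}
\begin{enumerate}
\item By \eqref{eq:point}, $\av{g_{i+1}^+}\le\nu(g_{i+1}>0)\av{g_i^+}$ and $\av{g_{i+1}^-}\le\nu(g_{i+1}<0)\av{g_i^-}$. The two events are disjoint, so the product of their probabilities is at most $1/4$. Hence
\begin{align*}
\av{g_s^+}\av{g_s^-}\le4^{-s}\av{g^+}\av{g^-}.
\end{align*}
Both factors on the left equal $\|g_s\|_*$, because $\av{g_s}=0$.

\item By \eqref{eq:point}, $\|g_{i+1}\|_\infty\le\|g_i\|_*$, which settles $t=0$. For $\alpha\le1/4$ it is then enough to prove
\begin{align}
\|g_i\|_*\le\beta\|g_{i-1}\|_\infty\qquad(1\le i\le s)\label{eq:alt}
\end{align}
and to use the two inequalities alternately.

By independence, $q_{(l+1)m}\ge q_{lm}-\alpha q_{(l-1)m}$ for $l\ge0$. Since $\alpha/(1-\beta)=\beta$, induction gives
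\begin{align}
q_{lm}\ge(1-\beta)q_{(l-1)m}\qquad(l\ge0).\label{eq:shearer}
\end{align}
By \eqref{eq:psi} and \eqref{eq:shearer}, the function $\rho=\psi_{(s-i)m}/q_{(s-i)m}$ satisfies $0\le\rho\le1/(1-\beta)$, $\av\rho=1$ and $\av{\rho g_i}=0$. Put $u=Ag_{i-1}$. As $g_i+u$ is constant, we must have $g_i=\av{\rho u}-u$. Therefore
\begin{align*}
\av{g_i^\pm}\le\av{\rho u^\pm}+\av{u^\mp}\le\frac{\av{|u|}}{1-\beta}\le\frac{\alpha}{1-\beta}\|g_{i-1}\|_\infty,
\end{align*}
which is \eqref{eq:alt}.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $n$, put $\eta=1-r_n>0$, and for $j\ge1$ define
\begin{align*}
f_j=K^j1-r_nK^{j-1}1=\eta K^{j-1}1-\bigl(K^{j-1}1-K^j1\bigr).
\end{align*}
Then $Kf_j=f_{j+1}$ and $\av{f_n}=0$. The last expression is a difference of nonnegative functions with means $\eta q_{j-1}$ and $p_j$. So Lemma \ref{lem:elem} gives
\begin{align}
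\av{f_j^+}\le\eta,\qquad\av{f_j^-}\le(1+m/j)\eta.\label{eq:start}
\end{align}
Let $d_i=q_{n+i}-r_nq_{n+i-1}=\av{\psi_if_n}$. Since $q_{n+i}-q_nr_n^i=\sum_{l=1}^ir_n^{i-l}d_l$, we have $\eta\Delta_n\le\sum_{i\ge1}|d_i|$. We estimate this sum in two ways:
\begin{align}
\eta\Delta_n&\stackrel{\text{(a)}}{\le}\|f_n\|_*\sum_{i\ge1}q_{i-m}=(L-1)\|f_n\|_*,\label{eq:one}\\
\eta\Delta_n&\stackrel{\text{(b)}}{\le}\|f_n\|_\infty\sum_{i\ge1}(q_{i-m}-q_i)=m\|f_n\|_\infty.\label{eq:two}
\end{align}
Here (a) uses $0\le\psi_i\le q_{i-m}$. For (b), the identity $\av{f_n}=0$ gives $d_i=-\av{(q_{i-m}-\psi_i)f_n}$, and $q_{i-m}-\psi_i$ is nonnegative with mean $q_{i-m}-q_i$.
\begin{enumerate}
\item Write $n=sm+j$ with $s\ge0$ and $m/2\le j<3m/2$, so that $f_n=W^sf_j$. By Lemma \ref{lem:cancel} and \eqref{eq:start},
\begin{align}
\|f_n\|_*\le\eta\,2^{-s}\sqrt{1+m/j}\le\sqrt{40/3}\;\eta\,2^{-n/m}.\label{eq:fstar}
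\end{align}
The last step holds because the log-convex function $2^x\sqrt{1+1/x}$ takes the values $\sqrt6$ and $\sqrt{40/3}$ at the ends of $[1/2,3/2]$. Now \eqref{eq:one} gives \eqref{eq:rel}, even with $\sqrt{40/3}$ in place of $4$. In particular $L_n\to L$.

\item Here $f_n=W^{2t+1}f_j$. By Lemma \ref{lem:cancel} and \eqref{eq:start},
\begin{align}
\|f_n\|_\infty\le(1+m/j)\,\eta\,\beta^t,\label{eq:fsup}
\end{align}
and \eqref{eq:two} gives \eqref{eq:high}.

\item If $\alpha\le3/16$, then $\beta\le1/4$. Take $t=\lfloor n/(2m)\rfloor-1$ in \eqref{eq:high}. Then $j\ge m$, and $\Delta_n\le2m4^{-t}\le32m2^{-n/m}$. If $\alpha>3/16$, then $L\le2m/\alpha<32m/3$ by Lemma \ref{lem:elem}. The first part now gives \eqref{eq:abs}, since $(32/3)\sqrt{40/3}<40$.\qedhere
\end{enumerate}
\end{proof}

The proof uses only that $I_i$ is a fixed measurable function of $k$ consecutive i.i.d.\ observations. Theorem \ref{thm:main} therefore also covers two-sided tests, vector observations and nonlinear window statistics.

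\section{Convergence of $\{r_n\}$ for arbitrary weights}\label{sec:rn}
For $n\ge2m$, tests $m+1,\ldots,n-m$ are independent of $(U_0,U_n)$, so the kernel of $K^n$ is bounded by $q_{n-2m}$. Hence $q_n\le\|K^n\|\le q_{n-2m}$ on $L^2(\nu)$, and
\begin{align*}
r:=\lim_{n\to\infty}q_n^{1/n}
\end{align*}
exists and equals the spectral radius of $K$ \citep[cf.][]{AMZ21}. It is the only possible limit of $\{r_n\}$.

\begin{theorem}[Convergence of the conditional survival probabilities]\label{thm:rn}
\leavevmode
\begin{enumerate}
\item For every $F$, if $r>0$ and $n\ge m/2$, then
\begin{align}
|r_n-r|\le4(1-r_n)\,r^{1-m}\,(2r^m)^{-n/m}.\label{eq:rn}
\end{align}
If $L>4m$, then $2r^m>1$, so $r_n\to r$ geometrically. If $\alpha\le1/4$, then also $|r_n-r|=O\bigl((\sqrt\beta/(1-\beta))^{n/m}\bigr)$.
\item Let the support of $F$ be an interval $J$. Then $r>0$ if and only if $\xi\sum_lc_l<h$ for some $\xi\in J$. In that case $q_n=\gamma r^n+O(\lambda^n)$ for some $\gamma>0$ and $0<\lambda<r$, so $r_n\to r$ geometrically.
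\item If $F$ is normal, then $r_n\to r$ for all weights and all thresholds.
\end{enumerate}
\end{theorem}

We use the following standard facts. Let $T$ be a positive operator on an $L^2$ space, with a compact power and spectral radius $r>0$.
\begin{itemize}
\item[(F1)] The adjoint of $T$ has a nonnegative eigenfunction with eigenvalue $r$. If $T$ is irreducible, its eigenvalues of modulus $r$ are algebraically simple, and they are $r$ times the $D$th roots of unity for some $D\ge1$ \citep[Chapter V]{Sch74}.
\item[(F2)] A product of two Hilbert--Schmidt operators with kernels $a,b$ is of trace class, with trace $\iint a(x,y)b(y,x)$. The trace is the absolutely convergent sum of the eigenvalues, counted with algebraic multiplicity \citep[Chapters 2 and 3]{Sim05}.
\item[(F3)] If $X$ is a standard normal vector conditioned on an open convex set and $v\neq0$, then $v\cdot X$ has a log-concave density and variance at most $|v|^2$ \citep{BL76}.
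\item[(F4)] A nonnegative random variable with a log-concave density has increasing failure rate, and hence its standard deviation is at most its mean \citep[Chapters 3 and 4]{BP75}.
\end{itemize}

\begin{proof}[Proof of part 1]
By (F1) there is $\psi\ge0$ with $K^*\psi=r\psi$ and $\av\psi=1$. It satisfies $\psi=r^{-m}W^*\psi\le r^{-m}$. With $f_n$ as in the proof of Theorem \ref{thm:main},
\begin{align*}
r^{n-1}|r-r_n|=|\av{\psi f_n}|\le\min\bigl(r^{-m}\|f_n\|_*,\ \|f_n\|_\infty\bigr).
\end{align*}
So \eqref{eq:fstar} gives \eqref{eq:rn}. If $\alpha\le1/4$, then $r^m\ge1-\beta$ by \eqref{eq:shearer}, and \eqref{eq:fsup} gives the last assertion.

Now let $L>4m$. Put $\ell=\sum_{s\ge0}W^s1$ and $\Lambda=1+\av\ell=1+\sum_{s\ge0}q_{sm}$. Since $q_n$ is nonincreasing, $L\le m\Lambda$, and so $\Lambda>4$. The equation $\ell=1+W\ell$ says that $u=A\ell\ge0$ equals $\Lambda-\ell$. In particular $\av u=1$. Choose $\tau\in(2,\Lambda)$ with $\tau^2/(\tau-1)=\Lambda$, and let $\varphi=(\tau-u)^+$. Then $\av\varphi\ge\tau-1$ and $\varphi\le(\tau/\Lambda)\ell$. Hence
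\begin{align*}
W\varphi=\av\varphi-A\varphi\ge\tau-1-\frac\tau\Lambda u=\Bigl(1-\frac1\tau\Bigr)(\tau-u).
\end{align*}
As $W\varphi\ge0$, this gives $W\varphi\ge(1-1/\tau)\varphi$. Thus $\tau q_{sm}\ge\av{W^s\varphi}\ge(1-1/\tau)^s(\tau-1)$, and $r^m\ge1-1/\tau>1/2$.
\end{proof}

\begin{proof}[Proof of part 2]
Call a sequence admissible if its entries lie in $J$ and all its tests pass. For $n\ge2m$, apply (F2) to $K^mK^{n-m}$. It shows that $\operatorname{tr}K^n$ is the probability that the periodic extension of $X_1,\ldots,X_n$ is admissible. These traces determine the nonzero eigenvalues $\lambda_i$ with their multiplicities, through the poles and residues of the meromorphic function given near zero by
\begin{align*}
\sum_{n\ge2m}z^n\operatorname{tr}K^n=\sum_i\frac{(\lambda_iz)^{2m}}{1-\lambda_iz}.
\end{align*}
If $r>0$, some trace is therefore nonzero, and there is an admissible periodic sequence. Its average $\xi$ over a period lies in $J$ and satisfies $\xi\sum_lc_l<h$. Conversely, given such a $\xi$, all tests pass while the observations stay in a small neighbourhood of $\xi$, so $r>0$.

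Fix such a $\xi$. The operator $K$ need not be irreducible, so we isolate the part that carries its spectrum. Let $G$ be the set of blocks of $m$ consecutive terms that occur in two-sided admissible sequences equal to $\xi$ outside a finite set. It is nonempty and relatively open in $J^m$. Let $K_G=\mathbf 1_GK\mathbf 1_G$, acting on $L^2(G,\nu)$.

Every block of an admissible periodic sequence $x$ belongs to $G$. To see this, let $\chi_i$ equal $1$ on the block, decrease linearly to $0$ over $M$ steps on each side, and vanish beyond. Consider the sequence $\xi+\chi_i(x_i-\xi)$, whose entries lie in $J$. Up to a uniform error $O(1/M)$, each of its moving sums is a convex combination of $\xi\sum_lc_l$ and a moving sum of $x$. These finitely many numbers are all below $h$, so the sequence is admissible for large $M$.

Now $\operatorname{tr}K_G^n$ is the probability that the periodic extension is admissible and has all its blocks in $G$. Thus $\operatorname{tr}K_G^n=\operatorname{tr}K^n$ for $n\ge2m$, and the two operators have the same nonzero eigenvalues with the same multiplicities.

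Let $f,g\in L^2(G,\nu)$ be nonnegative and nonzero. Choose $x,y\in G$ in the supports of $g\,d\nu$ and $f\,d\nu$, respectively. Follow an admissible sequence through $x$ until it has become constant, stay at $\xi$ for at least $m$ steps, and continue with an admissible sequence through $y$. For every large $n$ this gives an admissible word of length $n+m$ that starts with $x$, ends with $y$ and has all its blocks in $G$. All nearby words in $J^{n+m}$ are also admissible with blocks in $G$. Hence $\av{gK_G^nf}>0$ for all large $n$, and every power of $K_G$ is irreducible.

Apply (F1) to $K_G$ and then to $K_G^D$. The eigenvalue $r^D$ of $K_G^D$ is simple, so $D=1$. Therefore $r$ is an algebraically simple eigenvalue of $K$, and it is the only one of modulus $r$. Since $K^m$ is compact, $K^n=r^n\Pi+O(\lambda^n)$ in norm, for some $\lambda<r$ and a nonzero projection $\Pi$. The operator $\Pi=\lim r^{-n}K^n$ is positive. If $\Pi1$ were zero, $\Pi$ would vanish on all bounded functions, and hence on $L^2(\nu)$. So $\gamma=\av{\Pi1}>0$.
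\end{proof}

\begin{proof}[Proof of part 3]
By part 2, only the case $\sum_lc_l=0$, $h\le0$ remains. Then $r=0$, and we must show that $r_n\to0$. This case includes the FD algorithm with zero threshold.

We may take the $X_i$ standard normal and index them by $\mathbb Z$. Let $S$ be the shift, $(Sx)_i=x_{i+1}$. Survival of $n$ tests is the event
\begin{align*}
\Omega_n=\{V_i>h'\text{ for }1\le i\le n\},\qquad V=C(S)X,
\end{align*}
where $h'\ge0$ and $C(z)=(1-z)^dB(z)$ is a real polynomial with $d\ge1$ and $B(1)\ne0$. Rescaling, and replacing $X$ by $-X$ if necessary, we assume $B(1)=1$. The linear forms $V_i$ are linearly independent, so $q_n>0$. Let $a^{(n)}=\E(X\mid\Omega_n)$, a sequence that vanishes outside $[1,n+m]$. For sequences we write $v\cdot a=\sum_{l\ge1}v_la_l$ and $|v|^2=v\cdot v$.

Suppose that $r_{n+1}\ge\epsilon>0$ for infinitely many $n$. We derive a contradiction in four steps.

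\emph{Step 1: a limiting mean.} The event $\Omega_{n+1}$ has conditional probability $r_{n+1}$ within $\Omega_n$. By the Cauchy--Schwarz inequality and (F3), for every finitely supported unit vector $v$,
\begin{align*}
\bigl|v\cdot(a^{(n+1)}-a^{(n)})\bigr|^2\le\frac{\operatorname{Var}(v\cdot X\mid\Omega_n)}{r_{n+1}}\le\frac1\epsilon.
\end{align*}
The same argument applies with $\Omega_n$ replaced by the event that tests $2,\ldots,n+1$ pass, on which the conditional mean is $S^{-1}a^{(n)}$. Hence $\|(1-S)a^{(n)}\|_{\ell^2(\mathbb Z)}\le2/\sqrt\epsilon$, and so $|a^{(n)}_l|\le2\sqrt{l/\epsilon}$ for $l\ge1$. Along a subsequence, $a^{(n)}$ converges pointwise to a sequence $a$ with
\begin{align*}
a_l=0\ \ (l\le0),\qquad(1-S)a\in\ell^2,\qquad y_i:=(C(S)a)_i\ge0\ \ (i\ge1).
\end{align*}

\emph{Step 2: behaviour at infinity.} Put $g=B(S)a$. The increments of $a$ tend to zero. Therefore $g_l-a_l\to0$, and $((1-S)^jg)_l\to0$ for each $j\ge1$, as $l\to\infty$. Sum the equation $(1-S)^dg=y$ repeatedly from infinity. This shows that $g$ is nonincreasing on $l\ge1$, so $a_l$ has a limit $a_\infty\in[-\infty,\infty)$, and that
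\begin{align}
g_1-a_\infty=\sum_{i\ge1}\binom{i+d-2}{d-1}y_i.\label{eq:sum}
\end{align}

\emph{Step 3: a lower bound for $y_i$.} Let $v$ be a real sequence with $C(S)v\ge0$ that decreases rapidly (faster than every power) at $+\infty$. Regard $\Omega_n$ as a subset of $\mathbb R^{n+m}$, restrict $v$ to these coordinates, and let $\Phi$ be the standard normal density. For $s\ge0$ we have $\Omega_n+sv\subset\Omega_n$. For $1\le i\le n$ we also have $V_i\ge0$ on $\Omega_n$, so
\begin{align*}
\int_{\Omega_n}V_i(x+sv)\Phi(x+sv)\,dx\le\int_{\Omega_n}V_i(x)\Phi(x)\,dx .
\end{align*}
It follows that
\begin{align*}
(C(S)v)_i\stackrel{\text{(a)}}{\le}\E\bigl(V_i\,(v\cdot X)\mid\Omega_n\bigr)\stackrel{\text{(b)}}{\le}\E(V_i\mid\Omega_n)\bigl(v\cdot a^{(n)}+|v|\bigr),
\end{align*}
where (a) is obtained by differentiating at $s=0$, and (b) by bounding the covariance with (F3) and (F4). Dominated convergence along the subsequence gives
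\begin{align}
(C(S)v)_i\le y_i\,(v\cdot a+|v|)\qquad(i\ge1).\label{eq:test}
\end{align}

\emph{Step 4: the choice of $v$.} Take a smooth, even, nonnegative function $\chi\not\equiv0$, supported so near $0$ that $B(e^{\mathrm i\omega})\ne0$ on the support of $\chi*\chi$. For $l\in\mathbb Z$ put
\begin{align*}
b_l=\int(\chi*\chi)(\omega)e^{\mathrm il\omega}d\omega,\qquad
\zeta_l=\int\frac{(\chi*\chi)(\omega)}{B(e^{\mathrm i\omega})}e^{\mathrm il\omega}d\omega .
\end{align*}
Both sequences are real and rapidly decreasing, and $B(S)\zeta=b$. Also $b_l=(\int\chi(\omega)\cos(l\omega)\,d\omega)^2\ge0$ and $b_0>0$. Normalize $\chi$ so that $\sum_l b_l=1$; then $\sum_l\zeta_l=1$.

Let $u^{(i)}_l=\binom{i-l+d-1}{d-1}$ for $l\le i$ and $u^{(i)}_l=0$ for $l>i$. Then $(1-S)^du^{(i)}$ is the unit mass at $i$. The convolution $v^{(i)}=\zeta*u^{(i)}$ thus satisfies $(C(S)v^{(i)})_l=b_{l-i}\ge0$. Its $l$th entry depends only on $l-i$, is $O((1+|l-i|)^{d-1})$, and decreases rapidly as $l-i\to+\infty$. So $|v^{(i)}|=O(i^{d-1/2})$. Next,
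\begin{align*}
v^{(i)}\cdot a=\sum_{l\le i}u^{(i)}_l\tilde a_l,\qquad\text{where }\tilde a_l=\sum_j\zeta_ja_{l+j}.
\end{align*}
The sequence $\tilde a$ decreases rapidly at $-\infty$, so the terms with $l\le0$ contribute $O(i^{d-1})$. As $l\to+\infty$, $\tilde a_l-a_l\to0$ by dominated convergence, and hence $\tilde a_l\to a_\infty$. The weights $u^{(i)}_1,\ldots,u^{(i)}_i$ are nonnegative and $O(i^{d-1})$, and their sum is asymptotic to $i^d/d!$. Consequently
\begin{align*}
M_i:=i^{-d}\bigl(v^{(i)}\cdot a+|v^{(i)}|\bigr)\longrightarrow a_\infty/d! .
\end{align*}
By \eqref{eq:test}, $0<b_0\le i^dy_iM_i$. In particular $M_i>0$, so $a_\infty$ is finite and $M_i$ is bounded. But then $y_i$ is at least a positive constant times $i^{-d}$, and the series in \eqref{eq:sum} diverges. This contradicts the finiteness of $a_\infty$.
\end{proof}

The sequence $\{r_n\}$ does not converge for every $F$. Take $Y_i=-X_i+X_{i+1}+2X_{i+2}$ and $h=3/2$, with $P(X_i=1)=2/3$ and $P(X_i=0)=1/3$. The words that raise an alarm are $001$, $011$ and $111$. Let $g_n=K^n1(1,0)$. Then $K^n1(0,0)=3^{-n}$ and $K^n1(0,1)=K^n1(1,1)=g_{n-1}/3$. Thus $g_0=g_1=1$ and $g_n=\frac29g_{n-2}+3^{-n}$, which gives
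\begin{align*}
g_{2j}=2\bigl(\tfrac29\bigr)^j-3^{-2j},\qquad g_{2j+1}=\tfrac43\bigl(\tfrac29\bigr)^j-3^{-2j-1}.
\end{align*}
Since $q_n=3^{-n-2}+\frac29(g_n+g_{n-1})$, we find that
\begin{align*}
r_{2j}\to\tfrac8{15},\qquad r_{2j+1}\to\tfrac5{12}.
\end{align*}
Adding i.i.d.\ noise bounded by $1/10$ to the observations changes no test, so $F$ may even have a smooth density. Here the hypothesis of \citet{KMV09} fails, while Theorem \ref{thm:main} applies.

\section{Comparison with LBH bounds and guaranteed accuracy}\label{sec:comp}
The LBH bounds \eqref{eq:lbh} require positive weights, and they locate $L$ in an interval of length $m$ at every threshold. For arbitrary weights, including those of the FD algorithm, \eqref{eq:high} gives
\begin{align*}
|L_{2m}-L|\le2m,\qquad|L_{4m}-L|\le2m\beta,\qquad|L_{6m}-L|\le2m\beta^2,
\end{align*}
the last two when $\alpha\le1/4$. Where the LBH bounds apply, they are tighter than the first of these and use MPDFs of lower order. The second interval is shorter than the LBH interval as soon as $\alpha<3/16$. Since $\alpha\le2m/L$ by Lemma \ref{lem:elem}, its length tends to zero as the ARL grows.

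In an application, $\alpha$ is known once $q_m$ has been computed. To indicate the size of the bounds, Table \ref{tbl} evaluates them with $\alpha$ replaced by $2m/L$, using the numerical values of $L$ reported by \citet{KMV09}. Every value in their table also satisfies the condition $L>4m$ of Theorem \ref{thm:rn}.

\begin{table}[h]
\centering
\begin{tabular}{|cc||ccc|ccc|}
\hline
&&\multicolumn{3}{c|}{$\delta=2$}&\multicolumn{3}{c|}{$\delta=3$}\\
&$k$&$L$&$n=4m$&$n=6m$&$L$&$n=4m$&$n=6m$\\
\hline\hline
MA&4&73.6&0.54&0.049&967.0&0.038&0.00024\\
MA&8&115.7&2.0&0.28&1353.0&0.15&0.0016\\
FD&4&47.7&0.89&0.14&749.3&0.049&0.00040\\
FD&8&61.7&4.9&1.7&842.0&0.24&0.0041\\
\hline
\end{tabular}
\caption{Upper bounds on $|L_n-L|$, rounded up, for normal observations and a threshold $\delta$ standard deviations above the mean of the test statistic. Errors in evaluating the MPDFs are not included.}
\label{tbl}
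\end{table}

\section{Conclusion}\label{sec:conc}
The series approximation of the ARL converges for every moving sum algorithm with i.i.d.\ observations. Its absolute error is at most $40(k-1)2^{-n/(k-1)}$ for $n\ge2(k-1)$, and $2$ is the best base valid for all spans. The convergence of the conditional survival probabilities, previously assumed, is not needed for this and can fail. It does hold for normal observations, and for all distributions when $L>4(k-1)$. We have not determined the best base for each fixed $k\ge3$. Our bounds also do not explain the accuracy that \citet{KMV09} observed for normal observations at the low order $\lceil k/2\rceil$.

\end{document}
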